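\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Short Proof of the Kalman Filter Decomposition\\
for a Pad\'e Model of Sensor Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the scalar output of a linear plant is measured through a
Pad\'e model of a delay, and that process noise enters only the plant.
Cao, Cowan, and Freudenberg showed that the steady-state Kalman filter
for this cascade decomposes into a Pad\'e part and a delay-free part. We
give a short proof whose main step is to add the energy balance of the
Pad\'e model to the Riccati equation for the inverse covariance. With
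the usual observability and controllability assumptions, we show:
(1)~The filter matrix is similar to a block triangular matrix whose
diagonal blocks are the delay-free filter matrix and the Pad\'e matrix;
(2)~The Pad\'e eigenvalues are uncontrollable from the filter gain, and
the loop transfer function is that of the delay-free filter. The
original hypothesis of disjoint spectra is needed only to conclude that
the delay-free realization of this transfer function is minimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sensors report late, both in engineered systems and in the nervous
system, and an estimator must allow for this. It is natural to ask how
much of an optimal estimator designed without delay survives when a
delay is introduced.

There are two common ways to pose the question. One may keep the exact
delay, in which case the optimal estimator is a delay-free Kalman filter
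followed by a predictor~\cite{Kleinman69}. Or one may append a finite
dimensional model of the delay to the plant and solve a larger Riccati
equation. Mirkin and Zanutto~\cite{MZ21} took the second route for
discrete-time regulators with an input delay, and found that the nonzero
optimal eigenvalues are those of the delay-free regulator. Cao, Cowan,
and Freudenberg~\cite{CCF22} treated continuous-time estimation with a
Pad\'e model of the delay. Their main result
\cite[Props.~III.1 and~III.3]{CCF22} assumes that certain spectra are
disjoint. It states that the optimal eigenvalues are those of the Pad\'e
model and those of the delay-free filter, that the former are
uncontrollable from the estimator gain, and that the delay-free filter
gives a minimal realization of the estimator loop. Their proof, the only
written one known to us, uses eigenvectors of a Hamiltonian matrix, an
induction along Jordan chains, and the return difference equality.

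In this paper we prove the whole result without these tools.
Section~\ref{sec:energy} states the problem and records the energy
balance of the Pad\'e model. In Section~\ref{sec:main} we add this
balance to the Riccati equation, which removes the delay from the
measurement, and read off the decomposition. Both ingredients are
classical. The energy balance is the state-space description of a
lossless system \cite{Willems72}, \cite[Thm.~5.1]{Glover84}, which we
reprove. Shifting a Riccati solution by a fixed quadratic form is a
standard device of linear-quadratic theory~\cite{Willems71,Molinari73}.
Our contribution is to observe that, applied to the \emph{inverse}
covariance, this shift makes the estimators with and without delay
similar. We compare the proofs in Section~\ref{sec:relation} and discuss
several sensors in Section~\ref{sec:discussion}. The Appendix covers
singular covariances.

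\subsection*{Notation}
Identity and zero matrices are written $I$ and $0$. The uncontrollable
eigenvalues of a pair $(F,G)$ are those of the map that $F$ induces on
the quotient by the controllable subspace. Eigenvalues are counted with
algebraic multiplicity.

\section{The Pad\'e States Store the Energy in Transit}
\label{sec:energy}

We adopt the setting of~\cite{CCF22}. The plant is
\begin{equation}\label{eq:plant}
 \dot x=Ax+Bu+Ed,\qquad y=Cx,\qquad x\in\mathbb{R}^n,
\end{equation}
with $y$ scalar; the disturbance $d$ may have any dimension. The delay
$e^{-s\tau}$ is modeled by its Pad\'e approximation $P_N(s)$ of order
$N$, realized minimally as
\begin{equation}\label{eq:pade}
 \dot q=A_Nq+B_Ny,\quad w=C_Nq+D_Ny,\quad q\in\mathbb{R}^N .
\end{equation}
We use only three standard properties of this model: $A_N$ is Hurwitz,
$(A_N,B_N)$ is controllable, and $|P_N(j\omega)|=1$ for all real
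$\omega$. The measurement is $w+\nu$, where $d$ and $\nu$ are
independent white noises with intensities $V\ge0$ and $W>0$.

The cascade has state $x_{aug}=[\,x^T\ q^T\,]^T$ and matrices
\begin{gather*}
 A_{aug}=\begin{bmatrix}A&0\\B_NC&A_N\end{bmatrix},\qquad
 E_{aug}=\begin{bmatrix}E\\0\end{bmatrix},\\
 C_{aug}=\begin{bmatrix}D_NC&C_N\end{bmatrix},\qquad
 C_0=\begin{bmatrix}C&0\end{bmatrix}.
\end{gather*}
Here $C_{aug}$ reads the delayed output $w$, and $C_0$ reads the
undelayed output $y$. Put $V_{aug}=E_{aug}VE_{aug}^T$ and
\begin{equation*}
 Q=\int_0^\infty e^{A_N^Tt}C_N^TC_Ne^{A_Nt}\,dt,\qquad
 J=\begin{bmatrix}0&0\\0&Q/W\end{bmatrix}.
\end{equation*}
Since $V_{aug}$ vanishes outside its upper left block,
\begin{equation}\label{eq:JV}
 J=J^T\ge0,\qquad JV_{aug}=V_{aug}J=0 .
\end{equation}
The following lemma says that the energy stored in \eqref{eq:pade}
changes at the rate $y^2-w^2$.

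\begin{lemma}\label{lem:energy}
The matrix $J$ satisfies
\begin{equation}\label{eq:energy}
 JA_{aug}+A_{aug}^TJ=C_0^TW^{-1}C_0-C_{aug}^TW^{-1}C_{aug}.
\end{equation}
\end{lemma}

\begin{proof}
Drive \eqref{eq:pade} from $q(0)=0$ with any piecewise continuous $y$.
If the input were switched off at time $t$, the output energy after $t$
would be $q(t)^TQq(t)$, and the total input and output energies would
agree by Parseval's theorem. Hence $q(t)^TQq(t)=\int_0^t(y^2-w^2)$ for
every $t\ge0$. Differentiating from the right gives
\begin{equation}\label{eq:power}
 2q^TQ(A_Nq+B_Ny)=y^2-(C_Nq+D_Ny)^2,
\end{equation}
and by controllability this holds for all pairs $(q,y)$. Set $y=Cx$ and
divide by $W$. The two sides become the quadratic forms in $x_{aug}$ of
the two symmetric matrices in \eqref{eq:energy}.
\end{proof}

\section{Optimal Estimators With and Without Delay Are Similar}
\label{sec:main}

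As in~\cite{CCF22}, let $(A_{aug},C_{aug})$ be observable, let
$(A_{aug},E_{aug})$ be controllable, and let $\Sigma_{aug}$ and $\Sigma$
be the unique positive definite solutions of
\begin{multline}\label{eq:Ricaug}
 A_{aug}\Sigma_{aug}+\Sigma_{aug}A_{aug}^T+V_{aug}\\
 =\Sigma_{aug}C_{aug}^TW^{-1}C_{aug}\Sigma_{aug}
\end{multline}
and
\begin{equation}\label{eq:Ric}
 A\Sigma+\Sigma A^T+EVE^T=\Sigma C^TW^{-1}C\Sigma .
\end{equation}
(Such solutions exist whenever $V>0$~\cite{KS72}; for semidefinite
solutions see the Appendix.) The optimal gains with and without delay
are
\begin{equation*}
 L_{aug}=\Sigma_{aug}C_{aug}^TW^{-1},\qquad L=\Sigma C^TW^{-1},
\end{equation*}
and we write $A_{aug}^{CL}=A_{aug}-L_{aug}C_{aug}$. We first locate the
eigenvalues of this matrix.

\begin{proposition}\label{prop:similar}
The matrix $A_{aug}^{CL}$ is similar to one of the form
\begin{equation}\label{eq:tri}
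 \begin{bmatrix}A-LC&0\\ \ast&A_N\end{bmatrix}.
\end{equation}
In particular, its eigenvalues are the $N$ eigenvalues of $A_N$ together
with the $n$ eigenvalues of $A-LC$.
\end{proposition}

\begin{proof}
Multiply \eqref{eq:Ricaug} on both sides by $Z=\Sigma_{aug}^{-1}$:
\begin{equation*}
 ZA_{aug}+A_{aug}^TZ+ZV_{aug}Z=C_{aug}^TW^{-1}C_{aug}.
\end{equation*}
Now add \eqref{eq:energy}. By \eqref{eq:JV}, the sum is the same
equation with $Z+J$ in place of $Z$ and $C_0$ in place of $C_{aug}$.
Thus $S=(Z+J)^{-1}>0$ satisfies
\begin{equation}\label{eq:Ric0}
 A_{aug}S+SA_{aug}^T+V_{aug}=SC_0^TW^{-1}C_0S .
\end{equation}
The upper left block of \eqref{eq:Ric0} is \eqref{eq:Ric} for the
positive definite matrix $S_{11}$, so $S_{11}=\Sigma$. Therefore
\begin{equation}\label{eq:A0}
 A_0^{CL}=A_{aug}-SC_0^TW^{-1}C_0
\end{equation}
has the form \eqref{eq:tri}. Finally, \eqref{eq:Ricaug} and
\eqref{eq:Ric0} may be rewritten as
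\begin{align*}
 \Sigma_{aug}^{-1}A_{aug}^{CL}\Sigma_{aug}&=-A_{aug}^T-ZV_{aug},\\
 S^{-1}A_0^{CL}S&=-A_{aug}^T-(Z+J)V_{aug},
\end{align*}
and the right hand sides are equal because $JV_{aug}=0$.
\end{proof}

Equation \eqref{eq:Ric0} is the Riccati equation for estimating
$x_{aug}$ from the undelayed measurement $y+\nu$. The proof thus shows
that the Pad\'e model lowers the information matrix by a fixed amount,
\begin{equation}\label{eq:info}
 \Sigma_{aug}^{-1}=S^{-1}-J,
\end{equation}
which depends on neither the plant nor the process noise.

We next deduce the remaining assertions. They concern the loop transfer
functions
\begin{align*}
 L_{est}^{aug}(s)&=C_{aug}(sI-A_{aug})^{-1}L_{aug},\\
 L_{est}(s)&=C(sI-A)^{-1}L .
\end{align*}

\begin{proposition}\label{prop:loop}
Under the assumptions of this section:
\begin{enumerate}[(i)]
\item $L_{est}^{aug}(s)=L_{est}(s)$. Hence the tradeoff filter
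 $(1+L_{est}^{aug}(s))^{-1}$ of~\cite{CCF22} depends on neither $\tau$
 nor $N$.
\item The realization $(A,L,C)$ of $L_{est}^{aug}(s)$ is minimal if and
 only if $A$ and $A-LC$ have no common eigenvalue.
\item The $N$ eigenvalues of $A_N$ are uncontrollable eigenvalues of
 $(A_{aug},L_{aug})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a$, $c$, and $p$ be the characteristic polynomials of $A$, $A-LC$,
and $A_N$. The rank one identity $\det(I+fg^T)=1+g^Tf$ and
Proposition~\ref{prop:similar} give
\begin{equation*}
 1+L_{est}^{aug}=\frac{\det(sI-A_{aug}^{CL})}{\det(sI-A_{aug})}
 =\frac{cp}{ap}=\frac{c}{a}=1+L_{est}.
\end{equation*}
This proves (i). It also proves (ii), because $c/a$ has $n$ poles
exactly when $a$ and $c$ are coprime.

Expanding (i) in powers of $1/s$ gives
$C_{aug}A_{aug}^kL_{aug}=CA^kL$ for all $k\ge0$. By the Cayley--Hamilton
theorem,
\begin{equation*}
 C_{aug}A_{aug}^k\,a(A_{aug})L_{aug}=CA^ka(A)L=0,\qquad k\ge0,
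\end{equation*}
so observability gives $a(A_{aug})L_{aug}=0$. The controllable subspace
is generated by the single vector $L_{aug}$, so the characteristic
polynomial of $A_{aug}$ on that subspace divides $a$. On the whole space
it is $ap$. On the quotient it is therefore a multiple of $p$, which
is (iii).
\end{proof}

In~\cite{CCF22} the spectra of $A_N$, $A$, and $A-LC$ are assumed to be
disjoint, so the condition in (ii) holds.
Propositions~\ref{prop:similar} and~\ref{prop:loop} therefore contain
Propositions~III.1 and~III.3 of that paper in full.

For an example, take $A=0$, $C=E=V=W=1$, and $P_1(s)=(1-s)/(1+s)$ with
$(A_N,B_N,C_N,D_N)=(-1,1,2,-1)$. Then $L=1$, $Q=2$, and
\begin{gather*}
 S^{-1}=\begin{bmatrix}3&-4\\-4&8\end{bmatrix},\qquad
 \Sigma_{aug}^{-1}=\begin{bmatrix}3&-4\\-4&6\end{bmatrix},\\
 L_{aug}=\begin{bmatrix}1\\1\end{bmatrix},\qquad
 A_{aug}^{CL}=\begin{bmatrix}1&-2\\2&-3\end{bmatrix}.
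\end{gather*}
The last matrix has the double eigenvalue $A_N=A-LC=-1$, a case that the
disjointness hypothesis excludes. Note also that $A_{aug}L_{aug}=0$. If
this cascade is itself taken as the plant, then $(A,L,C)$ is not
minimal, so the condition in (ii) is not automatic.

\section{Relation to the Earlier Proof}
\label{sec:relation}

The argument of~\cite{CCF22} has three stages. First, eigenvectors of
the Hamiltonian matrix of order $2(n+N)$ are constructed separately for
the two families of eigenvalues. The formulas involve resolvents, which
is where disjoint spectra are used. Second, uncontrollability is
obtained from a lemma on shared eigenvalues, proved by induction along
two Jordan chains. Third, the loop transfer functions are identified by
comparing two return difference equalities. Here the first stage is
replaced by the sum of two matrix equations, the second by the
Cayley--Hamilton theorem, and the third by cancelling $p$ from a
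fraction.

One can also shorten the argument of~\cite{CCF22} by starting from its
third stage, in the manner of the symmetric root locus~\cite{KS72},
since an allpass factor does not change a spectral density. That route
rests on the return difference equality for each filter, on the theorem
that both filters are stable, and on the uniqueness of a stable spectral
factor. The proof in Section~\ref{sec:main} uses none of these. Its only
fact about Riccati equations is the uniqueness of $\Sigma$, which is
already part of the statement. It also gives more than an equality of
characteristic polynomials, namely the relation \eqref{eq:info} and the
explicit similarity transformation $\Sigma_{aug}S^{-1}=I+\Sigma_{aug}J$.

\section{Discussion}
\label{sec:discussion}

Cao et al.\ point out that their result depends on the delay model being
allpass and on the disturbance entering upstream of it. In the proof
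above these two facts are the two identities \eqref{eq:energy} and
$JV_{aug}=0$. Both persist for several sensors with different delays, a
setting that~\cite{CCF22} lists as future work, provided the sensor
noises are independent.

\begin{corollary}
Let $y\in\mathbb{R}^m$, let each $y_i$ pass through its own Pad\'e
model, and let $(A_N,B_N,C_N,D_N)$ be the direct sum of these models.
Assume that $W=\diag(W_1,\ldots,W_m)>0$ and that \eqref{eq:Ricaug} and
\eqref{eq:Ric} have unique positive definite solutions. Then
$A_{aug}^{CL}$ is similar to a matrix of the form \eqref{eq:tri}.
\end{corollary}

\begin{proof}
Divide \eqref{eq:power} for the $i$th sensor by $W_i$ and sum over $i$.
This gives \eqref{eq:energy} with $J=\diag(0,Q_1/W_1,\ldots,Q_m/W_m)$,
which also satisfies \eqref{eq:JV}. The proof of
Proposition~\ref{prop:similar} now applies unchanged.
\end{proof}

The proof of Proposition~\ref{prop:loop} does use a scalar output, and
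we make no corresponding claim for several sensors.

\appendix[Singular Covariances]

When $V$ is singular, \eqref{eq:Ricaug} need not have a positive
definite solution, and the optimal gains are defined by the stabilizing
solutions. Recall that a symmetric solution is stabilizing if it makes
the filter matrix Hurwitz, and that there is at most one such
solution~\cite{KS72}. The same similarity covers this case.

\begin{proposition}
In the setting of Section~\ref{sec:energy}, let $(A_{aug},C_{aug})$ be
observable and let $\Sigma_{aug}\ge0$ be a stabilizing solution of
\eqref{eq:Ricaug}. Then \eqref{eq:Ric} has a stabilizing solution
$\Sigma$, and the conclusions of Propositions~\ref{prop:similar}
and~\ref{prop:loop} hold for the corresponding gains.
\end{proposition}

\begin{proof}
A product of two positive semidefinite matrices has nonnegative
eigenvalues, so $U=I+\Sigma_{aug}J$ is invertible. The matrix
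$S=U^{-1}\Sigma_{aug}$ is symmetric because
$U\Sigma_{aug}=\Sigma_{aug}U^T$. Define $A_0^{CL}$ by \eqref{eq:A0}, and
write \eqref{eq:Ricaug} as
\begin{equation}\label{eq:short}
 A_{aug}^{CL}\Sigma_{aug}+\Sigma_{aug}A_{aug}^T+V_{aug}=0 .
\end{equation}
Using first \eqref{eq:energy}, and then \eqref{eq:short} with
$V_{aug}J=0$, we obtain
\begin{align*}
 UA_0^{CL}&=A_{aug}+\Sigma_{aug}\left(JA_{aug}-C_0^TW^{-1}C_0\right)\\
 &=A_{aug}^{CL}-\Sigma_{aug}A_{aug}^TJ=A_{aug}^{CL}U .
\end{align*}
Since $UV_{aug}=V_{aug}$, multiplying \eqref{eq:short} on the left by
$U^{-1}$ gives $A_0^{CL}S+SA_{aug}^T+V_{aug}=0$, which is
\eqref{eq:Ric0}. Hence $S_{11}$ solves \eqref{eq:Ric}. The matrix
$A_0^{CL}$ is Hurwitz and block triangular, with diagonal blocks
$A-S_{11}C^TW^{-1}C$ and $A_N$. So $\Sigma=S_{11}$ is stabilizing and
$A_0^{CL}$ has the form \eqref{eq:tri}. The proof of
Proposition~\ref{prop:loop} is unchanged.
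\end{proof}

\end{document}
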